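\documentclass{article}
\usepackage{amssymb,amsmath}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\target}{{\cal T}}
\newcommand{\Cd}{{\cal C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{{\bf 1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{{\it Proof.}}{\hfill $\Box$\par\medskip}

\begin{document}

\title{A threshold in the number of convex pieces per cell\\ for enclosures of controllable domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We approximate the controllable domain of a nonlinear system in $\R^n$ by at most $K$ convex sets in each cell of a mesh. The dynamics is bounded and Lipschitz, and one coordinate increases at a rate bounded below. The approximations are \emph{enclosures}: they contain the target and every point that can be steered into them. On the Freudenthal mesh of step $h$, the best possible accuracy has a threshold at $K=n-1$. For $1\le K\le n-2$, the worst-case Hausdorff error has exact order $h^{1/2}$. The lower bound comes from one polynomial system with a box as target, and holds on every periodic mesh. With $n-1$ pieces the error is $O(h^{2/3})$. For every $\alpha<1$, a number of polytopes depending only on $n$ and $\alpha$ gives $O(h^\alpha)$, whereas no bounded number gives $o(h)$ for all systems. The upper bounds are existence results.
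\end{abstract}

\section{Introduction}
Safety verification and motion planning both need to know which states can be driven to a given set. For a system
\begin{equation}\label{syst}
\dot X(t)=f(X(t),u(t)),\qquad u(t)\in\U,
\end{equation}
and a target $\target$, these states form the controllable domain. Hybrid methods compute it on a mesh of step $h$, by passing convex sets from cell to cell. The sets that arrive in a cell have to be merged to keep their number under control. We determine how much accuracy this must cost.

Two lines of earlier work bear on the question.

The first replaces $f$ by a piecewise affine field. The resulting model error is $O(h)$, and $O(h^2)$ for smooth fields \cite{ADG}. Dumas and Rondepierre \cite{DR} use the Freudenthal mesh and propagate one convex polytope per cell along a path of cells. They state a Hausdorff error of $\sqrt n\,h$ for this second approximation \cite[\S3.2.2]{DR}. Merging by convex hulls \cite{HPR,SpaceEx}, or into a bounded number of convex sets \cite{SISG}, is also standard in verification. Bounds on the model error do not account for it.

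The second line solves a Hamilton--Jacobi equation. Monotone schemes converge with order $1/2$ \cite{CL}, an order known to be sharp for conservation laws \cite{Sabac}. Max-plus methods represent the value function by an envelope of simple functions \cite{AGL}. Lower bounds have recently been obtained for finite abstractions \cite{DG} and for sampling methods \cite{LTSM}. None of these lower bounds covers a method that stores arbitrary convex sets exactly.

Any set is within $\sqrt n\,h$ of a union of cells, so one might expect order one. However, the result of a propagation has to be stable under further propagation, and this changes the answer. We call such a stable outer approximation an enclosure. For bounded Lipschitz systems with a uniformly increasing coordinate, on the Freudenthal mesh, we prove the following bounds on the least error of an enclosure.
\begin{center}
\begin{tabular}{|l|l|l|}
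\hline
Convex pieces per cell & For every system & For some system\\
\hline
$1\le K\le n-2$ & $O(h^{1/2})$ & at least $c\,h^{1/2}$\\
$K=n-1$ & $O(h^{2/3})$ & at least $c\,h$\\
$K=K(n,\alpha)$, any $\alpha<1$ & $O(h^{\alpha})$ & at least $c\,h$\\
\hline
\end{tabular}
\end{center}
Thus, for $n\ge3$, no enclosure with one convex set per cell can guarantee the order stated in \cite{DR}, however its convex sets are computed. Exactly $n-1$ pieces are needed to improve on the order $1/2$. To our knowledge, the threshold and the two orders above $1/2$ are new. The $O(h^{1/2})$ upper bound follows from a classical argument.

Section \ref{sec:enc} defines enclosures and derives them from barrier functions. Section \ref{sec:lower} proves the lower bounds. Section \ref{sec:upper} constructs enclosures with several pieces per cell. It uses an approximation result for Lipschitz functions, proved in the appendix.

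\section{Enclosures of the controllable domain}\label{sec:enc}
This section fixes the setting and treats the case of one convex piece per cell.

\subsection{Assumptions and definition}
Let $n\ge2$. We write $X=(s,y)\in\R\times\R^{n-1}$ and $\Omega=\{s\ge0\}$. Norms are Euclidean and controls are measurable. For some $L\ge1$ we assume:
\begin{itemize}
\item[$(A_1)$] $\U$ is compact; $f$ is continuous, $L$-Lipschitz in $X$, and $|f|\le L$.
\item[$(A_2)$] The first component of $f$ is at least $1/L$, and $\target$ is a nonempty compact subset of $\{0\le s\le L\}$.
\end{itemize}
Assumption $(A_2)$ bounds the time needed to reach the target. A finite horizon problem takes this form when time is added as a coordinate. The controllable domain $\Cd$ is the set of points of $\Omega$ that can be steered to $\target$.

Unless another mesh is specified, the cells are the closed simplices cut out in $\Omega$ by the hyperplanes $X_i\in h\Z$ and $X_i-X_j\in h\Z$. This is the Freudenthal mesh used in \cite{DR}. Its cells have diameter $\sqrt n\,h$.

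\begin{definition}\label{def:enc}
A set $R\subset\Omega$ is an \emph{enclosure} if it contains $\target$ and every point of $\Omega$ that can be steered to $R$. It has \emph{$K$ pieces per cell} if $R=\bigcup_D R_D$, where for each cell $D$ the set $R_D\subset D$ is a union of at most $K$ closed convex sets. We denote by $E_K(h)$ the infimum of the Hausdorff distance $d_H(R,\Cd)$ over these enclosures.
\end{definition}
Every enclosure contains $\Cd$. The letters $c,C$ denote positive constants independent of $h$, and $h$ is assumed small.

\begin{remark}\rm
Algorithm 1 of \cite{DR} follows only the trajectories issued from the vertices of the local target. Its output need not be an enclosure, and it can miss long parts of $\Cd$. Take $f\equiv(1,\sqrt2)$ and a target segment transverse to $f$ inside one cell. Take the path of cells crossed by the backward ray from the midpoint, chosen to avoid grid points. Grid points lie arbitrarily close to this ray on both sides, so each of the two rays from the endpoints eventually misses a guard of the path. From then on the computed sets are empty, although every cell of the path meets $\Cd$. Hence the bound $\sqrt n\,h$ does not hold along arbitrary paths. Definition \ref{def:enc} describes what such a propagation must produce if it is to lose no controllable point.
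\end{remark}

\subsection{Barrier functions}
All our enclosures are sublevel sets of functions that do not decrease along trajectories, that is, of barrier certificates \cite{PJ}. They will lie in $\{0\le s\le L+1\}$. We may therefore modify $f$ outside this slab, by a cutoff in $s$, so that it equals $(1,0,\dots,0)$ for $s\notin[-1,L+2]$. Each trajectory then spends a bounded time in the region where $f$ is not constant. By Gr\"onwall's inequality, the forward and backward flows are $C$-Lipschitz, uniformly in the time and in the control. Put
\[
V(X)=\inf\{\dist(X(t),\target)\ ;\ X(0)=X,\ t\ge0,\ u\text{ admissible}\}.
\]
This function is $C$-Lipschitz, vanishes on $\target$, and does not decrease along trajectories. In particular,
\begin{equation}\label{sub}
\nabla V(X)\cdot f(X,u)\ge0\quad\text{for almost every $X$ and every $u\in\U$.}
\end{equation}

\begin{lemma}\label{lem:barrier}
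Let $\psi:\Omega\to\R$ be nondecreasing along trajectories, with $V-b\eps\le\psi\le V+b\eps(1+s)$. Then $R=\{\psi\le b(L+1)\eps\}$ is an enclosure and $d_H(R,\Cd)\le Cb\eps$.
\end{lemma}
\begin{proof}
The set $R$ contains $\target$, is stable by monotonicity, and satisfies $V\le b(L+2)\eps$. It remains to check that $\dist(X,\Cd)\le CV(X)$ on $\Omega$. Suppose a trajectory from $X$ comes within $e$ of $Z\in\target$. Run the same control backward from $Z$. This gives a point $Y$ that can be steered to $Z$, with $|Y-X|\le Ce$. If $Y\notin\Omega$, its trajectory enters $\Omega$ within time $Ce$, by $(A_2)$. In both cases $\dist(X,\Cd)\le Ce$.
\end{proof}

To check monotonicity we use the following observation. Let $\psi$ be continuous, and locally a selection from finitely many $C^1$ functions $\psi_i$. Along a trajectory, its derivative almost everywhere equals $\nabla\psi_i\cdot f$ for a selected index $i$. It therefore suffices that these quantities be nonnegative.

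\subsection{One convex piece per cell}
The next proof mollifies a subsolution, as is usual in error estimates for Bellman equations \cite{Krylov}.

\begin{proposition}\label{prop:one}
Under $(A_1)$ and $(A_2)$, there is an enclosure $R$ whose intersection with each cell is convex and such that $d_H(R,\Cd)\le C\sqrt h$.
\end{proposition}
\begin{proof}
Let $W$ be a mollification of $V$ at scale $\eps=\sqrt h$. Then $|W-V|\le C\eps$ and $|D^2W|\le C/\eps$. By (\ref{sub}) and $(A_1)$, $\nabla W\cdot f\ge-C\eps$. The affine interpolant $W_h$ on the mesh satisfies $|W_h-W|\le C\eps$ and $|\nabla W_h-\nabla W|\le Ch/\eps=C\eps$. By $(A_2)$, Lemma \ref{lem:barrier} applies to $\psi=W_h+C'\eps s$ for a large constant $C'$. Each cell meets $R$ in its intersection with a half-space.
\end{proof}

In particular, start from $\target$ and alternate exact propagation with convex hulls in cells, in any order. All the sets obtained stay inside $R$, so they exceed $\Cd$ by at most $C\sqrt h$.

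\section{Lower bounds}\label{sec:lower}
We first show that Proposition \ref{prop:one} is sharp, even when $n-2$ pieces are allowed. We then show that order one cannot be exceeded.

\subsection{At most $n-2$ pieces per cell}
Let $n\ge3$ and $d=n-1$. Define $\gamma:\R\to\R^d$ by
\[
\gamma_i(s)=\prod_{j=1}^d(s-j)^2-(s-i)^{2(d+i)},\qquad i=1,\dots,d,
\]
and consider the system and target
\begin{equation}\label{ex}
\dot s=1,\qquad \dot y=\gamma'(s)+u,\quad u\in[0,1]^d,\qquad \target=[1,d]\times[-d^{4d},0]^d.
\end{equation}
Only $0\le s\le n$ matters. We freeze $\gamma'$ outside this interval, so that $(A_1)$ and $(A_2)$ hold. A \emph{periodic mesh} is a locally finite partition of $\R^n$ into convex polytopes that is invariant under a lattice of full rank.

\begin{theorem}\label{th:lower}
Fix a periodic mesh and scale it by $h$. There is $c>0$ such that, for all small $h$, every enclosure for (\ref{ex}) with at most $n-2$ pieces per cell satisfies $d_H(R,\Cd)\ge c\sqrt h$. On the Freudenthal mesh, the same holds when $f$ is replaced by its piecewise affine interpolant $f_h$.
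\end{theorem}

The complement of $\Cd$ has a corner that is carried along by the flow, and $n-2$ pieces cannot keep this corner sharp. We quantify the loss with Spencer's balancing game \cite{Spencer}, which Kohn and Serfaty \cite{KS} related to motion by curvature.

\medskip
\begin{proof}
We treat both fields together. For $f$, put $\gamma_h=\gamma$ and $\zeta=0$. The interpolant is $f_h=(1,\gamma_h'(s)+u)$, where $\gamma_h'$ interpolates $\gamma'$ on $h\Z$ and $\gamma_h(0)=\gamma(0)$. In this case $\gamma_h-\gamma$ and its derivative are bounded on $[0,d]$ by some $\zeta=O(h^2)$. Set
\[
z=y-\gamma_h(s)+\zeta\one,\qquad \one=(1,\dots,1),\qquad\text{so that}\quad\dot z=u .
\]

\emph{The corner.} Let $s\in[1,d]$ and let $i$ be a nearest integer. Then $\prod_{j\ne i}(s-j)^2\ge1/4$ and $(s-i)^{2(d+i)}\le(s-i)^2/4$, so $\gamma_i(s)\ge0$. Thus $\min_iz_i\le2\zeta$ on $\target$. Since each $z_i$ is nondecreasing,
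\begin{equation}\label{c1}
\Cd\subset\{\min_i z_i\le2\zeta\}.
\end{equation}
On the other hand, $\gamma_i(i)=0$ and $-(d-1)^{4d}\le\gamma_k(i)\le-1$ for $k\ne i$. So a point with
\begin{equation}\label{c2}
0\le s\le1,\qquad \max_k|z_k|\le1/2,\qquad z_i\le0\ \text{ for some }i
\end{equation}
reaches $\target$ at $s=i$ under the control $u=0$. Such a point lies in every enclosure.

\emph{Trajectories enter the cells deeply.} The polynomials $1,\gamma_1',\dots,\gamma_d'$ have distinct degrees, and the mesh has finitely many facet directions. Hence there is $s_0\in(0,1)$ such that $v=(1,\gamma'(s_0))$ is parallel to no facet. Let $\Sigma$ be the union of the facets of the unscaled mesh. The function
\[
X\mapsto\max_{0\le t\le1}\dist(X+tv,\Sigma)
\]
is continuous, periodic and positive, so it is at least some $3\eta>0$. Choose $\ell\in(0,1-s_0)$ such that $|(1,\gamma_h')-v|\le\eta$ on $[s_0,s_0+\ell]$ for all small $h$. Any trajectory with $u=0$ and $s_0\le s\le s_0+\ell-h$ then reaches, within time $h$, a point at distance at least $2\eta h$ from $h\Sigma$.

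\emph{The game.} Put $N=\lfloor\ell/h\rfloor$ and $\rho=\eta h\sqrt N$. For small $h$ we have $2\eta h\le\rho\le1/2$. Let $X_0$ be the point with $s=s_0$ and $z=\frac{\rho}{4d}\one$. We claim that $X_0\in R$.

Suppose not, and perform the following round $N$ times. Follow $u=0$ until a point $X$ at distance at least $2\eta h$ from $h\Sigma$ is reached. This does not change $z$, and $X\notin R$ because $R$ is an enclosure. Let $D$ be the cell containing $X$. Separate $X$ strictly from each convex piece of $R_D$ by a linear form. There are at most $d-1$ forms, so they all vanish on some unit vector $(0,e)$, with $e\in\R^d$. Both points $X\pm\eta h(0,e)$ are interior to $D$ and lie outside $R$. Move to one of them, choosing the sign so that $|z-\rho\one|^2$ increases by at least $\eta^2h^2$.

Initially $|z-\rho\one|^2\ge(d-\frac12)\rho^2$. We check that $z$ remains in $(0,\rho)^d$. If it lies there before a round, then $(\rho-z_i)^2\ge\rho^2/2$ for each $i$, so $z_i\le0.3\rho$. After the round, $|z_i|\le0.8\rho$ for each $i$. The new point is outside $R$, so all its $z_i$ are positive by (\ref{c2}).

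After $N$ rounds, $|z-\rho\one|^2\ge(d+\frac12)\rho^2$, which is impossible in $(0,\rho)^d$. This proves the claim. Finally, $z$ is a Lipschitz function of $X$, so (\ref{c1}) gives
\[
\dist(X_0,\Cd)\ge c\left(\frac{\rho}{4d}-2\zeta\right)\ge c'\sqrt h .
\]
\end{proof}

\begin{remark}\rm
The proof uses the stability of $R$ only along trajectories with $u=0$. These are piecewise polynomial and change cells finitely often. The bound therefore also holds for sets that contain $\target$ and are only assumed stable under propagation inside each cell.
\end{remark}

\subsection{Any bounded number of pieces}

\begin{proposition}\label{prop:ceiling}
Let $n\ge2$. Consider $\dot s=1$, $\dot y=(s,0,\dots,0)$, with the field frozen outside $0\le s\le2$, and the point target $(1,\frac12,0,\dots,0)$. Then $E_K(h)\ge c\,h/K^2$ for every $K\ge1$, with $c$ depending only on $n$.
\end{proposition}
\begin{proof}
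The domain $\Cd$ is the arc $y_1=s^2/2$, $0\le s\le1$, of the $(s,y_1)$-plane. Let $R$ be an enclosure with $K$ pieces per cell and error $e$. We may assume $e\le h$. For $0\le s\le1$, put
\[
\theta(s)=\max\{y_1-s^2/2\ ;\ (s,y_1,0,\dots,0)\in R\}.
\]
Then $0\le\theta\le2e$, and $\theta$ is nonincreasing because $R$ is an enclosure.

Over an interval of length $h$, the maximizing points lie in a bounded number of cells, hence in at most $K'=CK$ convex pieces. Among $K'+1$ equally spaced values of $s$, two values $s_1<s_2$ give points of the same piece. Their midpoint lies in $R$, so
\[
\theta(s_1)\ge\theta\Big(\frac{s_1+s_2}2\Big)\ge\frac{\theta(s_1)+\theta(s_2)}2+\frac{(s_2-s_1)^2}8 .
\]
Thus $\theta$ drops by at least $h^2/(4K'^2)$ on the interval. Summing over $\lfloor1/h\rfloor$ intervals gives the result.
\end{proof}

\section{Enclosures with several pieces per cell}\label{sec:upper}
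We now improve on the order $1/2$. The convex pieces have to be placed so that their creases follow every admissible velocity along which $V$ is almost constant.

\subsection{Order $2/3$ with $n-1$ pieces}

\begin{theorem}\label{th:twothirds}
Under $(A_1)$ and $(A_2)$, $E_{n-1}(h)\le Ch^{2/3}$ for all small $h$, where $C$ depends only on $n$ and $L$.
\end{theorem}

We write a smoothed $V$ approximately as a minimum of convex functions, in the spirit of \cite{AGL}. These functions are indexed by the cells of an anisotropic Voronoi diagram \cite{LS}, for a slowly varying metric in the sense of \cite[\S1.4]{Hormander}. Weights put them in general position, as in sliver exudation \cite{CDEFT}. A last modification removes the places where $n$ of them meet on the boundary of the enclosure.

\subsubsection{A metric adapted to the dynamics}
For a positive definite matrix $g$, write $|z|_g^2=z^\top gz$.

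\begin{lemma}\label{lem:metric}
For $0<\eps\le1$ there are a smooth function $W$, a continuous function $A$ and a continuous matrix field $g$ on $\R^n$ such that:
\begin{itemize}
\item[i.] $|\nabla W|\le C$, and $V-C\eps\le W\le V+C\eps(1+s)$ on $\Omega$.
\item[ii.] $\eps^2\le A\le C\eps$ and $\eps^{-2}I\le g\le C\eps^{-3}I$. Between two points $X,X'$, both $A$ and $g$ change by a factor at most $e^{2|X-X'|/\eps}$.
\item[iii.] $-Ag\le D^2W\le Ag$, and $A|f|_g\le C\,\nabla W\cdot f$ for every $u\in\U$.
\item[iv.] At each $X$ there is $u$ such that $\xi=\eps f(X,u)$ satisfies $|\xi|_g\le C$ and $A\le\nabla W\cdot\xi\le CA$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $k$ be the probability density proportional to $\exp(-\sqrt{1+|z|^2/\eps^2})$. It satisfies $|\nabla k|\le k/\eps$. Hence its convolution with a nonnegative function, or with a field of positive semidefinite matrices, changes by a factor at most $e^{|X-X'|/\eps}$ between $X$ and $X'$. Put
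\[
V_1=V*k,\qquad p_u=(\eps+\nabla V\cdot f(\cdot,u))*k,\qquad m_u=p_u*k,\qquad m=\inf_um_u .
\]
By (\ref{sub}), $\eps\le p_u,m_u\le C$. Moving $f$ inside a convolution costs $O(\eps)$, by $(A_1)$. So, for a large constant $C_1$, the function $W=V_1*k+C_1\eps s$ satisfies i and
\begin{equation}\label{margin}
m_u\le\nabla W\cdot f(\cdot,u)\le Cm_u .
\end{equation}
We have $|D^2V_1|\le C/\eps$. Since the function in (\ref{sub}) is nonnegative, we also have
\[
|D^2V_1(X)f(X,u)|\le\frac1\eps\int k(z)\big((\nabla V\cdot f)(X-z)+C|z|\big)\,dz\le\frac C\eps\,p_u(X).
\]
Let $H=((D^2V_1)^2)^{1/2}*k$. Then $\pm D^2W\le H\le C\eps^{-1}I$. For $v=f(X,u)$, the two preceding bounds give
\[
v^\top H(X)v\le|v|\int|D^2V_1(X-z)v|\,k(z)\,dz\le\frac C\eps\,m_u(X).
\]
Set $A=\eps m$ and $g=\eps^{-2}I+H/A$. Then ii and the first part of iii hold, and $|v|_g^2\le C\eps^{-2}m_u/m$. Therefore $A|v|_g\le C\sqrt{m\,m_u}\le Cm_u$, and (\ref{margin}) completes iii. For iv, choose $u$ with $m_u(X)\le2m(X)$.
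\end{proof}

\subsubsection{Proof of Theorem \ref{th:twothirds}}
In this proof, distances and balls $B(X,\rho)$ refer to the Riemannian metric $g$. By ii, $B(X,\rho)$ lies within Euclidean distance $\eps\rho$ of $X$, and $A$ and $g$ are constant on it up to a factor $e^{2\rho}$. The usual packing estimates therefore hold in balls of bounded radius.

We choose a small constant $r$, and then a much smaller constant $\delta$. The constants $C$ below may depend on $r$ once it is fixed, but never on $\delta$. We take $\eps=(C'h/\delta)^{2/3}$, with $C'$ so large that every cell has diameter at most $\delta/4$; this is possible by ii. For small $h$ we also have $h\le\eps\delta$.

The barrier function will differ from $W$ by at most $C\eps$, with $C$ independent of all these choices. The level in Lemma \ref{lem:barrier} is thus known in advance. We subtract it from $W$, so that the level is $0$.

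\paragraph{First step: a minimum of convex functions.}
Let $X_1,X_2,\dots$ be a maximal $r$-separated set. Put $A_j=A(X_j)$ and $g_j=g(X_j)$. On the ellipsoid $B_j=\{|X-X_j|_{g_j}\le4r\}$ define
\[
\phi_j(X)=W(X)+A_j\big(|X-X_j|_{g_j}^2+a_j\big),
\]
with weights $a_j\in[0,r^2]$ to be chosen. Let $\phi(X)$ be the minimum of $\phi_j(X)$ over the $j$ with $X\in B_j$. Call $j$ \emph{active} at $X$ if it attains this minimum.

Take $r\le1/100$ so small that $A$ and $g$ vary by a factor at most $1.1$ on each $B_j$. Every $X$ is within distance $r$ of some $X_j$, so $0\le\phi-W<3Ar^2$. If $|X-X_j|_{g_j}\ge2r$, then $\phi_j-W>3Ar^2$. So an active index has $|X-X_j|_{g_j}<2r$, and $\phi$ is locally the minimum of finitely many smooth functions. By iii, after decreasing $r$ we have on $B_j$
\begin{equation}\label{pieces}
\tfrac12A_jg_j\le D^2\phi_j\le4A_jg_j,\qquad \tfrac12\nabla W\cdot f\le\nabla\phi_j\cdot f\le\tfrac32\nabla W\cdot f .
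\end{equation}
We now fix $r$.

\paragraph{Second step: choice of the weights.}
Call $X$ \emph{bad} if $B(X,\delta)$ contains a zero of $\phi$ and at least $n$ different indices are active somewhere in this ball. For a finite nonempty set $J$ of indices, put
\[
Z_J=\Big\{X\in\bigcap_{j\in J}B_j\ ;\ |\phi_j(X)|\le\delta A_j\text{ for all }j\in J\Big\}.
\]
The function $W$ cancels in $\phi_j-\phi$, which is therefore locally $20rA_j$-Lipschitz on $B_j$. If $j$ is active somewhere in $B(X,\delta)$, then $0\le\phi_j-\phi\le\delta A_j$ throughout this ball. Hence each bad point is within $\delta$ of some $Z_J$ with $|J|=n$.

Cover $\R^n$ by the $\delta$-balls centered at a maximal $\delta$-separated set. Let $\nu_J$ be the number of these balls that meet $Z_J$. We choose $a_1,a_2,\dots$ in turn so that
\begin{equation}\label{count}
\nu_J\le C\delta^{|J|-n}\qquad\text{for }1\le|J|\le n .
\end{equation}
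Suppose the weights before $a_j$ are fixed, and take $a_j$ uniformly distributed in $[0,r^2]$.

First let $J=\{j\}$. The set $Z_J$ is the difference of two convex subsets of $B_j$. A ball that meets $Z_J$ either meets one of their boundaries or has its center in $Z_J$. There are $O(\delta^{1-n})$ balls of the first kind. Each of the $O(\delta^{-n})$ centers in $B_j$ belongs to $Z_J$ with probability $O(\delta)$. So the mean of $\nu_J$ is $O(\delta^{1-n})$.

Next let $J=J'\cup\{j\}$, where $J'$ is a nonempty set of earlier indices, and pick $i\in J'$. A ball that meets $Z_J$ also meets $Z_{J'}$, and at its center $|\phi_j-\phi_i|\le C\delta A_j$. Here the difference $\phi_j-\phi_i$ is extended as a quadratic polynomial. This condition confines $a_j$ to an interval of length $O(\delta)$. So the mean of $\nu_J$ is at most $C\delta\nu_{J'}$.

Only boundedly many sets $J$ containing $j$ have $\bigcap_{i\in J}B_i\ne\emptyset$. Markov's inequality gives one value of $a_j$ for which all these estimates hold, up to a constant factor. Induction on $|J|$ proves (\ref{count}).

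The bad points within distance $1$ of $\Omega$ form a bounded set, since $V\le C\eps$ near them. By (\ref{count}) with $|J|=n$, they are covered by finitely many balls of radius $2\delta$. Any unit ball contains at most $M$ of the centers, with $M$ independent of $\delta$.

\paragraph{Third step: separating the bad balls.}
Put $\rho_0=2\delta$ and $\rho_{i+1}=\rho_i^{1/4}$. By decreasing $\delta$ we can make $\rho_M$ as small as we wish. Suppose that the cover contains balls $B(Y,\rho_i)$ and $B(Y',\rho_l)$, with $l\le i$, such that $B(Y,2\rho_i^{1/3})$ meets $B(Y',2\rho_l^{1/3})$. Replace them by $B(Y,\rho_{i+1})$, which contains both.

A ball of radius $\rho_i$ obtained in this way contains at least $i+1$ of the original centers, so $i<M$ throughout. The process ends with a cover by balls $B(Y,\rho)$, where $2\delta\le\rho\le\rho_M$, such that the balls $B(Y,2\rho^{1/3})$ are disjoint.

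\paragraph{Fourth step: stepping over the bad balls.}
Consider one ball $B(Y,\rho)$ of this cover. Let $\xi$ be given by iv at $Y$, and choose $s^*\in h\Z$ within $h$ of the first coordinate of $Y$. Let $\chi_0$ be a fixed smooth cutoff with values in $[0,1]$, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. Define
\[
\chi(X)=\chi_0\big(\rho^{-1/3}|X-Y|_{g(Y)}\big),\qquad \Phi^\pm(X)=X\pm3L\rho\,\chi(X)\,\xi .
\]
Let $j$ be active somewhere in $B(Y,2\rho^{1/3})$. For small $\delta$ this ball lies in $B_j$. By iv and (\ref{pieces}), we have on it
\begin{equation}\label{along}
\tfrac14A\le\nabla\phi_j\cdot\xi\le CA .
\end{equation}
In the norm $g(Y)$, the first and second derivatives of $\rho\chi$ are $O(\rho^{2/3})$ and $O(\rho^{1/3})$. The chain rule, with (\ref{pieces}), (\ref{along}) and iii, gives for small $\delta$
\begin{align}
D^2(\phi_j\circ\Phi^\pm)&\ge(\tfrac14-C\rho^{1/3})Ag\ge0,\label{cvx}\\
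\nabla(\phi_j\circ\Phi^\pm)\cdot f&\ge\tfrac12\nabla W\cdot f-C\rho^{2/3}A|f|_g\ge0.\label{mono}
\end{align}
Moreover, (\ref{along}) shows that $\phi\circ\Phi^-\le\phi\circ\Phi^+$.

A cell $D$ meets the support of at most one cutoff $\chi$. If it meets none, let $\Phi_D$ be the identity. Otherwise $D$ lies on one side of the mesh hyperplane $s=s^*$. Take $\Phi_D=\Phi^+$ if $s\ge s^*$ on $D$, and $\Phi_D=\Phi^-$ if $s\le s^*$ on $D$.

We claim that $\Phi_D(D)$ contains no bad point. Otherwise $\Phi_D(X)\in B(Y,\rho)$ for some $X\in D$ and some ball of the cover. The enlarged balls are disjoint, so $X$ is within $C\rho$ of $Y$, and $\chi(X)=1$. The first coordinate of $\xi$ is at least $\eps/L$. Thus the first coordinate of $\Phi_D(X)$ differs from $s^*$ by at least $3\eps\rho$. But on $B(Y,\rho)$ this difference is at most $\eps\rho+h\le2\eps\rho$, a contradiction.

\paragraph{Fifth step: the enclosure.}
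For $X\in\Omega$, put $\psi(X)=\min_{D\ni X}\phi(\Phi_D(X))$. This function is continuous off the hyperplanes $s=s^*$. There it is nondecreasing along trajectories, by (\ref{pieces}) and (\ref{mono}). Trajectories cross these hyperplanes in the direction of increasing $s$, and $\psi$ can only jump upward when they do. Also $|\Phi_D(X)-X|\le\eps$, so $|\psi-W|\le C\eps$. By Lemma \ref{lem:barrier}, $R=\{\psi\le0\}$ is an enclosure with error $O(\eps)=O(h^{2/3})$.

It is the union of the sets $R_D=\{X\in D\ ;\ \phi(\Phi_D(X))\le0\}$. The set $\Phi_D(D)$ lies in a $\delta$-ball whose center is not bad. If $\phi$ has no zero in that ball, $R_D$ is empty or equal to $D$. Otherwise at most $n-1$ indices are active in the ball. Then $R_D$ is the union of the corresponding sets $\{X\in D\ ;\ \phi_j(\Phi_D(X))\le0\}$, which are closed and convex by (\ref{pieces}) and (\ref{cvx}). \hfill$\Box$

\subsection{Every order below one}
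With a larger fixed number of pieces, we can approach the limit set by Proposition \ref{prop:ceiling}. We need a piecewise affine approximation whose gradients stay very close to the convex hull of the nearby gradients of $V$. Interpolation on a fixed mesh does not have this property. Balls are Euclidean from now on.

\begin{proposition}\label{prop:pl}
Let $d\ge0$ be an integer, $0<\beta<1$ and $M\ge1$. There are constants $K_0,c,C$, depending only on $d,\beta,M$, with the following property. For each $r>0$ and $0<\tau\le1$, there is a rule that assigns a number $TV(x)$ to each $x\in\R^d$ and each $M$-Lipschitz function $V$ on $B(x,r)$. If $V$ is $M$-Lipschitz on $B(x,2r)$, and $G$ is the closed convex hull of its gradients there, then:
\begin{itemize}
\item[i.] $|TV(x)-V(x)|\le Cr(\tau+\diam G)$.
\item[ii.] On $B(x,cr\tau^\beta)$, the function $TV$ is a continuous selection from at most $K_0$ affine functions, whose gradients lie within $C\tau$ of $G$.
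\end{itemize}
\end{proposition}
Appendix \ref{apdx} proves this by induction on $d$, making the function affine in one more variable at each stage.

\begin{theorem}\label{th:alpha}
For every $n\ge2$ and $\frac12<\alpha<1$ there is $K=K(n,\alpha)$ such that, under $(A_1)$ and $(A_2)$, $E_K(h)\le Ch^\alpha$ for all small $h$. The pieces can be taken to be polytopes with at most $K$ facets.
\end{theorem}
\begin{proof}
Apply Proposition \ref{prop:pl} with $d=n$, $\beta=1/\alpha-1$, $M=1$ and $r=\tau=\eps$, after dividing $V$ by a Lipschitz constant. Choose $\eps$ by $c\,\eps^{1+\beta}=2\sqrt n\,h$, so that $\eps=O(h^\alpha)$. Undoing the division, we get a continuous function $TV$ with $|TV-V|\le C\eps$. On each cell it is a selection from at most $K_0$ affine functions. By (\ref{sub}), $(A_1)$ and ii, their gradients $p$ satisfy $p\cdot f\ge-C\eps$ on the cell. So Lemma \ref{lem:barrier} applies to $\psi=TV+C'\eps s$.

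The hyperplanes on which two of these affine functions agree cut the cell into boundedly many polytopes. The function $\psi$ is affine on each of them, so its sublevel sets have the required form.
\end{proof}

For a fixed problem, Theorem \ref{th:alpha} gives a polyhedral enclosure with error $e$ and $O(e^{-n/\alpha})$ facets in all. In contrast, for the system (\ref{ex}), error $e$ with at most $n-2$ pieces per cell forces $h=O(e^2)$. The target alone then occupies at least $c\,e^{-2n}$ cells.

\section{Conclusion}
We have studied the accuracy of piecewise convex enclosures of the controllable domain on the Freudenthal mesh, under $(A_1)$ and $(A_2)$. With at most $n-2$ pieces per cell, the best guaranteed order is exactly $1/2$. The loss comes from merging convex sets, and it occurs for the nonlinear system as well as for its hybrid model. With $n-1$ pieces the order is at least $2/3$. The supremum of the guaranteed orders over all bounded numbers of pieces is exactly $1$.

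Two questions remain open. For a fixed $K\ge n-1$, we do not know the exact order, which lies between $2/3$ and $1$. Also, the constructions start from the function $V$. We do not know whether a propagation algorithm with a local merging rule can attain the same orders.

\begin{thebibliography}{99}
\bibitem{AGL} M. Akian, S. Gaubert and A. Lakhoua. The max-plus finite element method for solving deterministic optimal control problems: basic properties and convergence analysis. \emph{SIAM J. Control Optim.} 47, 2008.
\bibitem{ADG} E. Asarin, T. Dang and A. Girard. Hybridization methods for the analysis of nonlinear systems. \emph{Acta Informatica} 43, 2007.
\bibitem{CDEFT} S.-W. Cheng, T. K. Dey, H. Edelsbrunner, M. A. Facello and S.-H. Teng. Sliver exudation. \emph{J. ACM} 47, 2000.
\bibitem{CL} M. G. Crandall and P.-L. Lions. Two approximations of solutions of Hamilton--Jacobi equations. \emph{Math. Comp.} 43, 1984.
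\bibitem{DG} G. Delimpaltadakis and G. Gleizer. An information theory of finite abstractions and their fundamental scalability limits. arXiv:2512.03977, 2025.
\bibitem{DR} J.-G. Dumas and A. Rondepierre. An hybrid system approach to nonlinear optimal control problems. arXiv:math/0502172, 2005.
\bibitem{SpaceEx} G. Frehse et al. SpaceEx: scalable verification of hybrid systems. In \emph{CAV}, 2011.
\bibitem{HPR} N. Halbwachs, Y.-E. Proy and P. Roumanoff. Verification of real-time systems using linear relation analysis. \emph{Formal Methods in System Design} 11, 1997.
\bibitem{Hormander} L. H\"ormander. \emph{The Analysis of Linear Partial Differential Operators I}. Springer, 1983.
\bibitem{KS} R. V. Kohn and S. Serfaty. A deterministic-control-based approach to motion by curvature. \emph{Comm. Pure Appl. Math.} 59, 2006.
\bibitem{Krylov} N. V. Krylov. On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients. \emph{Probab. Theory Related Fields} 117, 2000.
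\bibitem{LS} F. Labelle and J. R. Shewchuk. Anisotropic Voronoi diagrams and guaranteed-quality anisotropic mesh generation. In \emph{SoCG}, 2003.
\bibitem{LTSM} J. Liu, I. Tabbara, H. Sibai and E. Mallada. Fundamental limits of sampling-based reachability: geometry and flow distortion. arXiv:2610.40473, 2026.
\bibitem{PJ} S. Prajna and A. Jadbabaie. Safety verification of hybrid systems using barrier certificates. In \emph{HSCC}, 2004.
\bibitem{Sabac} F. \c{S}abac. The optimal convergence rate of monotone finite difference methods for hyperbolic conservation laws. \emph{SIAM J. Numer. Anal.} 34, 1997.
\bibitem{SISG} S. Sankaranarayanan, F. Ivan\v{c}i\'c, I. Shlyakhter and A. Gupta. Static analysis in disjunctive numerical domains. In \emph{SAS}, 2006.
\bibitem{Spencer} J. Spencer. Balancing games. \emph{J. Combin. Theory Ser. B} 23, 1977.
\end{thebibliography}

\appendix

\section{Proof of Proposition \ref{prop:pl}}\label{apdx}
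The case $d=0$ is trivial. Let $d\ge1$, and assume the result in dimension $d-1$ for all $\beta$ and $M$. By scaling we may take $r=1$. Fix an integer $N$ with $1/(N-1)\le\beta/2$, and put $\rho=\tau^{1/(N-1)}$.

The value $TV(x)$ will be built from a mollification of $V$ at scale $1/2$, evaluated only within $\rho/2$ of $x$. It therefore depends only on $x$ and on $V|_{B(x,1)}$.

\paragraph{First step: smoothing.}
Let $k$ be the probability density proportional to $(1-4|z|^2)_+^{N+1}$, and put $F=V*k$. Since $k$ is even, $|F-V|\le\diam G$. The derivatives of $F$ of orders $1$ to $N+1$ are bounded. Consider the vector
\[
q=(q_\kappa)=\big(\rho^{|\kappa|-1}D^\kappa F\big)_{1\le|\kappa|\le N-1},
\]
indexed by multi-indices $\kappa$. Let $q'$ be its part with $|\kappa|\ge2$, and put $a(q)=\tau+|q'|$. The derivatives of $k$ have zero integral, so $|q'|\le C\diam G$.

Each entry of $\rho D^2F$, $\rho Dq$ and $\rho^2D^2q$ is either an entry of $q'$ or is $O(\rho^{N-1})$. Hence
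\begin{equation}\label{self}
\rho|D^2F|+\rho|Dq|+\rho^2|D^2q|\le C\,a(q).
\end{equation}
Conversely, each entry of $q'$ has the form $\rho\,\partial_iq_\kappa$.

On the support of $k$ we have $\rho^{|\kappa|}|D^\kappa k|\le C(k+\tau)$. So there is $c_0>0$ such that, for $|b|\le c_0$, the kernel $k+\sum b_\kappa\rho^{|\kappa|}D^\kappa k$ has integral $1$ and is at least $-\tau$. Convolving it with $\nabla V$ gives
\begin{equation}\label{hull}
\dist\Big(\nabla F+\rho\sum_\kappa b_\kappa\nabla q_\kappa,\ G\Big)\le C\tau\qquad\text{for }|b|\le c_0 .
\end{equation}

\paragraph{Second step: pieces that are convex in one variable.}
We choose a large constant $\Lambda\ge1$, and then a small constant $\theta\le\min(1/50,\,c_0/(10\Lambda))$. In the space of vectors $q$, take a maximal family $(q^j)$ with $|q^i-q^j|\ge\theta\min(a_i,a_j)$ for $i\ne j$, where $a_j=a(q^j)$. This family does not depend on $V$.

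Every $q$ is within $\theta a_j$ of some $q^j$. Only boundedly many $j$ satisfy $|q-q^j|\le5\theta a_j$, and for these $0.9\,a_j\le a(q)\le1.1\,a_j$. Define
\[
\Omega_j(t)=\{x\ ;\ |q(x)-q^j|\le t\theta a_j\},\qquad F_j=F+\Lambda\rho\,|q-q^j|^2/a_j .
\]
By (\ref{self}), for some $c_1\in(0,1/2)$ and all $1\le t\le4$, the set $\Omega_j(t+1)$ contains the $c_1\rho$-neighborhood of $\Omega_j(t)$.

On $\Omega_j(5)$, (\ref{hull}) applies with $b=2\Lambda(q-q^j)/a_j$, and (\ref{self}) bounds the Hessian. For a constant $\Gamma\ge1$ we get
\begin{equation}\label{Fj}
\dist(\nabla F_j,G)\le C\tau,\qquad |D^2F_j|\le\Gamma a_j/\rho .
\end{equation}
Suppose that $a_j>2\tau$. Then some entry of $(q^j)'$ has size at least $ca_j$. For small $\theta$, there are therefore $i$ and $\kappa$, depending only on $j$, with $|\rho\,\partial_iq_\kappa|\ge ca_j/2$ on $\Omega_j(5)$. Our choice of $\Lambda$, and then of $\theta$, is made so that
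\begin{equation}\label{convex}
\rho\,\partial_i^2F_j\ge\big(-C+2\Lambda(c^2/4-C\theta)\big)a_j\ge a_j\qquad\text{on }\Omega_j(5).
\end{equation}
The constants $c,C$ in this inequality do not depend on $\Lambda$ or $\theta$.

\paragraph{Third step: making each piece piecewise affine.}
We construct $\widetilde F_j$ on $\Omega_j(4)$ with
\begin{equation}\label{err}
|\widetilde F_j-F_j|\le\Lambda\theta^2\rho a_j ,
\end{equation}
and such that $\widetilde F_j$ has property ii around each point of $\Omega_j(3)$. Let $\sigma\le\theta$ be a constant much smaller than $c_1/\Gamma$.

If $a_j\le2\tau$, let $\widetilde F_j$ be the interpolant of $F_j$ on the Freudenthal mesh of step $\sigma\rho$. By (\ref{Fj}), it satisfies (\ref{err}) for small $\sigma$, and its gradients differ from nearby gradients of $F_j$ by $O(a_j)=O(\tau)$.

If $a_j>2\tau$, write $x=(t,x')$, where $t$ is the variable $x_i$ of (\ref{convex}). For $x\in\Omega_j(4)$, call a slope $p\in\sigma a_j\Z$ \emph{admissible} if
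\[
\Delta_p:=|p-\partial_tF_j(x)|\le3\Gamma\sigma a_j .
\]
There are boundedly many admissible slopes. For each of them, and for $|x''-x'|\le\sigma\rho$, put
\[
P_p(x'')=\min_{|t'-t|\le5\Gamma\sigma\rho}\big(F_j(t',x'')-pt'\big).
\]
By (\ref{Fj}) and (\ref{convex}), the minimum is attained at a unique point $t^*$, with $|t^*-t|\le4\Gamma\sigma\rho$. Hence
\begin{equation}\label{envelope}
(p,\nabla P_p(x''))=\nabla F_j(t^*,x'').
\end{equation}
The function $F_j$ is strictly convex in $t$ throughout $B(x,c_1\rho)$. So two base points less than $\sigma\rho$ apart, for which $p$ is admissible, give the same function $P_p$ on the common domain. The same bounds on $\partial_t^2F_j$ give
\begin{equation}\label{gap}
\frac{\rho\Delta_p^2}{2\Gamma a_j}\le F_j(x)-pt-P_p(x')\le\frac{\rho\Delta_p^2}{2a_j}.
\end{equation}

By (\ref{Fj}) and (\ref{envelope}), $P_p$ is $C$-Lipschitz and its gradients form a set of diameter at most $Ca_j$. Let $T'$ be the rule in dimension $d-1$ with exponent $\beta/2$, tolerance $\tau$ and radius $\sigma'\rho$. Put $\omega=\sigma^2\rho a_j/8$. Since $\tau\le a_j$, property i gives $|T'P_p-P_p|\le\omega$ for a small enough constant $\sigma'\le\sigma/4$. Define
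\[
\widetilde F_j(x)=\max_{p\text{ admissible}}\big(pt+T'P_p(x')\big).
\]
By (\ref{gap}), every term is at most $F_j(x)+\omega$. The slope nearest to $\partial_tF_j(x)$ gives at least $F_j(x)-2\omega$. This proves (\ref{err}). A slope with $\Delta_p\ge\Gamma\sigma a_j$ gives at most $F_j(x)-3\omega$, so it never attains the maximum.

Consequently, on a ball of radius $c\rho$ around $x_0\in\Omega_j(3)$, the maximum can be taken over the fixed set of slopes with $|p-\partial_tF_j(x_0)|\le2\Gamma\sigma a_j$, and with fixed functions $P_p$. By induction, $\widetilde F_j$ is a continuous selection from boundedly many affine functions on a ball of radius $c\rho\tau^{\beta/2}\ge c\tau^\beta$. By (\ref{envelope}), (\ref{Fj}) and the convexity of $G$, their gradients lie within $C\tau$ of $G$.

\paragraph{Fourth step: gluing.}
Define
\[
TV(x)=\min\{\widetilde F_j(x)\ ;\ x\in\Omega_j(4)\}.
\]
Some index has $x\in\Omega_j(1)$, and for it (\ref{err}) gives $\widetilde F_j-F\le2\Lambda\theta^2\rho a_j$. An index with $x\notin\Omega_j(2)$ gives $\widetilde F_j-F\ge3\Lambda\theta^2\rho a_j$. The numbers $a_j$ involved have ratios less than $3/2$, so only indices with $x\in\Omega_j(2)$ attain the minimum.

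Thus, on $B(x_0,c_1\rho)$, the function $TV$ is the minimum of $\widetilde F_j$ over the fixed set $\{j\ ;\ x_0\in\Omega_j(3)\}$, which has bounded cardinality. The third step now gives ii. Finally,
\[
|TV-V|\le|F-V|+C\rho\,a(q)\le C(\tau+\diam G),
\]
which is i. \hfill$\Box$

\end{document}
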